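# On the Number of Moments That Make a Distribution Shift Natural

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian input noise, the part of the out-of-distribution (OOD) loss of a ReLU random feature interpolator that is caused by finite width decays like $1/M$. Here $M$ is the total number of neurons in the model or ensemble. We ask how closely a shift must resemble noise for this benefit to hold. Over all shifts in $\mathbb R^p$ whose first $t\gtrsim\log p$ moments are Gaussian, we prove that the normalized worst case is, up to constants,
$$\frac1M+\min\Big\{\frac1{t^2},\ \frac{p\log t}{M\,t^{3/2}}\Big\}.$$
Hence the Gaussian rate holds exactly when $t\gtrsim\min\{\sqrt M,(p\log p)^{2/3}\}$. With fewer moments, there is a range of $M$ on which neither widening nor ensembling gains more than a constant factor.

We also determine what is gained when the shift is independent of the input. For shifts as large as those of Hao, Lin, Zou and Zhang (2024), the answer does not change. For shifts of the same norm as the input, independence lowers the required number of moments to $\Theta(\log p)$.

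## 1 Introduction

Larger models and ensembles often predict better under distribution shift. Hao et al. (2024) study this effect for minimum-norm interpolation with $m$ ReLU random features on $\mathbb R^p$. For a predictor $f$ and a target $g$, they consider a worst-case loss of the form
$$\sup_{\Delta\in\Xi}\ \mathbb E_{x,\ \delta\sim\Delta}\,[f(x+\delta)-g(x+\delta)]^2,\tag{1}$$
where $\delta$ is independent of $x$ and $\Xi$ restricts its covariance. Their bounds contain a term proportional to $p/m$, which an ensemble of $K$ models divides by $K$. They regard independence as the property that separates such natural shifts from attacks.

Their calculation expands the network to first order in $\delta$, so it sees only two moments of the shift, and their simulations use Gaussian noise. A ReLU network responds to higher moments as well. This raises a question:

> How many moments must a shift share with Gaussian noise before over-parameterization protects against it as well as it protects against noise?

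Write $M=Km$, and let $\rho\ge1$ be the ratio of the size of the shift to the size of the input. We obtain three answers.

- **The number of moments.** We determine the finite-width part of (1), up to constants, for shifts with $t\gtrsim\log p$ Gaussian moments. At the shift size of Hao et al., the $p/M$ rate holds if and only if $t\gtrsim t_*:=\min\{\sqrt M,(p\log p)^{2/3}\}$.
- **A plateau.** For $\max\{p,t^2\}\le M\le p\sqrt t\log t$, the order of this loss does not depend on $M$.
- **The role of independence.** If $\rho^2\ge t_*$, independence does not change the threshold. If $\rho^2\le t_*^{1-\varepsilon}$, it lowers the threshold to $\Theta(\rho^2\log p)$.

These results differ from earlier ones in two ways.

- Existing OOD analyses of random features describe a shift by its covariance. We construct shifts that agree exactly with a Gaussian in polynomially many moments and have polynomially larger loss.
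- Existing moment-matching guarantees for neural networks use a number of moments that grows polynomially with the width. For the networks studied here, we show that this number saturates below the input dimension, and we prove a matching lower bound.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results, Section 5 outlines the arguments, and Section 6 concludes. Full proofs are in the appendices.

## 2 Related work

### 2.1 Learning Theory

**Benign overfitting under shift.** Bartlett et al. (2020) characterize benign overfitting in linear regression. Mallinar et al. (2024) and Tang et al. (2024) treat covariate shift in linear models, where the loss depends only on second moments. Tripuraneni et al. (2021) and Lee et al. (2023) compute exact asymptotics for random features with Gaussian test inputs.

**Model ensemble.** D'Ascoli et al. (2020), Dern et al. (2024) and Ruben et al. (2024) compare random feature ensembles with wider single models. We also find that only the total width matters, but the worst-case loss is no longer inversely proportional to it.

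### 2.2 Generalization Under Moment Matching

**Upper bounds.** Moment matching is a main tool in testable learning (Gollakota et al., 2023; Klivans et al., 2024). The closest result is that of Chandrasekaran et al. (2025). They certify Lipschitz networks under shift using a number of moments polynomial in the first-layer width and the inverse accuracy. Their class of networks is more general than ours, while our bounds are two-sided. Our upper bound uses the Fourier mollification of Kane et al. (2010) and Diakonikolas et al. (2010).

**Lower bounds.** Diakonikolas et al. (2017) hide a moment-matching distribution in one direction, and we use their Hermite correlation estimate. Our construction must bias a constant fraction of $M$ neurons at once, with $M$ possibly far larger than $p$. It uses a Riesz product, which is also the likelihood of a single-index model with a large generative exponent (Damian et al., 2024). We analyze it under the planted law, as in Achlioptas and Coja-Oghlan (2008). Turning approximate moment matching into exact matching by mixing and correcting follows an idea of Alon et al. (2003).

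## 3 Preliminary and Settings

**Notation.** Limits are taken as $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$. We write $U\lesssim_pV$ if for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\mathbb P(U\le C_\varepsilon V)\ge1-\varepsilon$ for large $n$. We write $U\asymp_pV$ if this holds in both directions. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $G$ is a standard normal variable. Put $\phi(u)=\max\{u,0\}$ and $\phi_\kappa(u)=\mathbb E\phi(u+\kappa G)$.

### 3.1 Data Settings

The rows $x_1,\dots,x_n$ of $X$ and the test input $x$ are independent $N(0,\Sigma)$ vectors, with $\Sigma\succ0$. Since $\phi$ is homogeneous, we normalize $\operatorname{tr}\Sigma=1$. The label vector $y\ne0$ is arbitrary unless stated otherwise.

### 3.2 Distributional Shift

Let $\rho\ge1$ and let $t\ge2$ be an integer. Both may depend on $n$. A law has *$t$ Gaussian moments* if it integrates every polynomial of degree at most $t$ as $N(0,\rho^2I/p)$ does. We consider two classes.

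- $\Xi_t^{\rm ind}$: the shift $\delta$ is independent of $x$ and has $t$ Gaussian moments.
- $\Xi_t^{\rm dep}$: the conditional law of $\delta$ given $x$ has $t$ Gaussian moments, for almost every $x$.

**Discussion on the shift.** The first class is contained in the second, and all their members have the same covariance. In their lower bound, Hao et al. put variance $\tau\operatorname{tr}\Sigma/n$ on each small-eigenvalue direction, for a constant $\tau$. The corresponding scale here is $\rho^2=\tau p/n$.

### 3.3 Model, Ensemble and Performance Measurement

Let $w_1,\dots,w_M\sim N(0,I_p)$ be independent of each other and of $(X,y)$. Split them into $K$ blocks of size $m$. Each block fits the minimum-norm interpolator with features $\phi(w_j^\top\cdot)$, and $f_{\rm ens}$ is the average of the $K$ fits. The case $K=1$ is a single model.

With $H=\mathbb E_w[\phi(Xw)\phi(Xw)^\top]$, the infinite-width interpolator and its squared norm are
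$$f_\infty(z)=y^\top H^{-1}\mathbb E_w[\phi(Xw)\phi(w^\top z)],\qquad B^2=y^\top H^{-1}y.$$
For $\bullet\in\{\rm ind,dep\}$, define
$$\mathcal L_t^\bullet(f,h)=\sup_{\Xi_t^\bullet}\mathbb E_{x,\delta}[f(x+\delta)-h(x+\delta)]^2,\qquad \mathcal V_t^\bullet=\mathcal L_t^\bullet(f_{\rm ens},f_\infty).$$
As in (1), the supremum is taken for the trained predictor. We call $\mathcal V_t^\bullet$ the *finite-width loss*. It measures the error that more neurons can remove.

## 4 Main Results

We work throughout under two assumptions, adapted from Hao et al.

**Assumption 1 (benign spectrum).** For some constant $\xi>0$, $n^{1+\xi}\operatorname{tr}\Sigma^2\to0$.

**Assumption 2 (high dimension).** For some constant $A$, $n^4\le p\le m\le M\le n^A$. Moreover, $Kn^3/m\to0$.

**Example 1.** Take $p=n^5$ and eigenvalues proportional to $k^{-5/6}$, as in their second example. Then $\operatorname{tr}\Sigma^2\asymp n^{-5/3}$. Any polynomial width $m\ge p$ and any $K=o(n^2)$ are allowed.

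Define
$$\Gamma_t=\min\Big\{\frac1{t^2},\ \frac{p\log t}{M\,t^{3/2}}\Big\}.$$

**Theorem 1.** For every $t\ge2$, every $\rho\ge1$, and every measurable function $h$ determined by $(X,y)$,
$$\mathcal L_t^{\rm dep}(f_{\rm ens},h)\gtrsim_p\rho^2B^2\Big(\frac1M+\Gamma_t\Big),\qquad 
\mathcal L_t^{\rm ind}(f_{\rm ens},h)\gtrsim_p\rho^2B^2\Big(\frac1M+e^{-Ct/\rho^2}\,\Gamma_t\Big).$$

**Theorem 2.** There is a constant $C_0$ such that, for every $t\ge C_0\log p$ and $\rho\ge1$,
$$\mathcal V_t^{\rm dep}\lesssim_p\rho^2B^2\Big(\frac1M+\Gamma_t\Big),\qquad 
\mathcal V_t^{\rm ind}\lesssim_p\rho^2B^2\Big(\frac1M+\min\{\Gamma_t,e^{-ct/\rho^2}\}\Big).$$

The proofs are in Appendices B and C. Under the Gaussian shift itself, the finite-width loss is $\asymp_p\rho^2B^2/M$ by Lemma 2 below. We say that *$t$ moments suffice* if $\mathcal V_t^\bullet$ has this order.

**Corollary 3.** Let $t_*=\min\{\sqrt M,(p\log p)^{2/3}\}$.

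1. For dependent shifts, $t$ moments suffice if and only if $t\gtrsim t_*$. The same holds for independent shifts when $\rho^2\ge t_*$.
2. Suppose $\rho^2\le t_*^{1-\varepsilon}$ for a fixed $\varepsilon>0$. For independent shifts, $t\ge C\rho^2\log p$ moments suffice, and $t\le c_\varepsilon\rho^2\log p$ moments do not.

**Corollary 4.** Let $y_i=g(x_i)+\epsilon_i$, with $\mathbb Eg(x)^2=O(1)$ and independent $N(0,\sigma^2)$ noise. Let $\rho^2=\tau p/n$, with $\sigma,\tau>0$ fixed. For $t\ge C_0\log p$ and both classes of shifts,
$$\mathcal V_t^\bullet\asymp_p\frac pM+\min\Big\{\frac p{t^2},\frac{p^2\log t}{M\,t^{3/2}}\Big\},\qquad 
\mathcal L_t^\bullet(f_{\rm ens},g)\asymp_p\mathcal L_t^\bullet(f_\infty,g)+\mathcal V_t^\bullet.$$
If also $\mathcal L_t^\bullet(0,g)=O(\rho^2)$ and $t\le\sqrt n$, then
$$\mathcal L_t^\bullet(f_{\rm ens},g)\asymp_p p/t^2\qquad\text{whenever }p\le M\le p\sqrt t\log t.$$

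Thus the plateau appears in the total OOD loss as well. On it, an ensemble of growing size improves on a single model by at most a constant factor.

**Remark 1 (required width).** Take $t=p^a$ in Corollary 4. For $0<a\le1/2$, the finite-width loss vanishes exactly when $M\gg p^{2-3a/2}\log p$. For $a>1/2$, it vanishes exactly when $M\gg p$. The exponent of the required width falls continuously to $5/4$ and then jumps to $1$.

**Remark 2 (orthogonality).** For the shifts constructed in Theorem 1, the norm of $\delta$ and its projection on the training inputs have exactly their Gaussian joint law. These shifts are as orthogonal to the training data as noise is.

**Remark 3 (shifts that ignore the labels).** The calculation of Hao et al. averages over training noise before maximizing. Polynomially many moments are necessary in that formulation too. Apply Theorem 1 with $y=(1,0,\dots,0)^\top$, for which $B^2\ge1/H_{11}\gtrsim_p1$. The resulting shift depends only on the inputs and weights. By linearity in $y$, its noise-averaged finite-width loss is $\gtrsim_p\sigma^2\rho^2\Gamma_t$ for $t\le\rho^2$. At the scale of Corollary 4, a bound of order $p/M$ therefore requires $t\gtrsim\min\{\sqrt{M/n},(p/n)^{2/3}\}$. We do not claim a matching upper bound for this variant.

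## 5 Overview of Proof Technique

By homogeneity, we set $B=1$, work with $z=(x+\delta)/\rho$, and rescale $h$ accordingly. This removes the factor $\rho^2B^2$. Under the Gaussian shift, $z$ has law
$$\gamma=N(0,S),\qquad S=\rho^{-2}\Sigma+I/p,\qquad \operatorname{tr}S\le2,\quad \operatorname{tr}S^2\le C/n.$$
Put $\zeta(w)=H^{-1/2}\phi(Xw)$, $\alpha=H^{-1/2}y$ and $a(w)=\alpha^\top\zeta(w)$. Then $\mathbb E\zeta\zeta^\top=I$, $\|\alpha\|=1$, and
$$f_\infty(z)=\mathbb E_w[a(w)\phi(w^\top z)],\qquad f_{\rm ens}(z)=\sum_{j=1}^M\theta_j\phi(w_j^\top z)$$
for a readout vector $\theta$. Let $P$ be the projection onto $V=\operatorname{span}(x_1,\dots,x_n)$, and let $Q=I-P$. The readout depends on the weights only through the vectors $Pw_j$. Finally, let
$$\mathcal Z=\{z:\|z\|\le2,\ \|Qz\|\ge1/2\}.$$
Chebyshev's inequality gives $\gamma(\mathcal Z)\to1$.

### 5.1 Technical Lemmas

These lemmas are proved in Appendix D.

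**Lemma 1.** With probability tending to one over $X$,
$$\max_i\big|\|x_i\|^2-1\big|=o(1),\qquad \max_i\sum_k(x_i^\top x_k)^2\le2,\qquad H\succeq I/8,$$
and $\|\beta^\top\zeta(w)\|_{L^q}\le Cq$ for all unit vectors $\beta$ and all $q\ge2$.

In Lemma 2 and the proofs of the theorems, we fix $(X,y)$ in this event. All estimates are uniform over it.

**Lemma 2.** Write $\theta_j=(a_j+a_j')/M$, where $a_j=a(w_j)$.

(a) $M^{-1}\sum_j(a_j')^2\lesssim_pp^{-1/2}$. In particular, $\|\theta\|_1^2\le M\|\theta\|_2^2\lesssim_p1$.

(b) For every $h$ determined by $(X,y)$, $\ \|f_{\rm ens}-f_\infty\|_\gamma^2\lesssim_p1/M\lesssim_p\|f_{\rm ens}-h\|_\gamma^2$.

**Lemma 3.** Fix $b_0>0$. For every integer $T\ge1$ there are functions $\psi_b:\mathbb R\to[-1,1]$, indexed by $|b|\le b_0$ and jointly continuous, with the following properties. Each $\psi_b$ is orthogonal under $N(0,1)$ to all polynomials of degree below $2T$. Moreover,
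$$\mathbb E\psi_b(G)^2\le T^{-1/2},\qquad \mathbb E[\psi_b(G)\phi_\kappa(b+G)]\ge c(b_0)\,T^{-1}e^{-8T\kappa^2}\quad(\kappa\ge0).$$

**Lemma 4.** Let $\nu$ be the uniform probability measure on $\mathbb S^{d-1}$. Let $2\le t\le c_1d$ for a small absolute constant $c_1$, and put $T=4t$. For $v\in\mathbb S^{d-1}$ and $j\le M$, let $\chi_{j,v}:\mathbb R\to[-1,1]$ be jointly measurable and orthogonal under $N(0,1)$ to all polynomials of degree below $2T$. Suppose
$$\sum_j\mathbb E\chi_{j,v}(G)^2\le\tfrac18d\log T\qquad\text{for all }v.$$
For independent $g_j\sim N(0,I_d)$, put $Z(v)=\prod_j(1+\chi_{j,v}(g_j^\top v))$. With probability at least $1-C/d$, we have $\int Z\,d\nu\ge1/2$, and there is a probability measure $\nu_*\ge\frac12Z\nu$ whose moments up to degree $t$ equal those of $\nu$.

**Lemma 5.** For $\Lambda\ge1$ we can write $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ so that:

(a) $\|\phi_{\rm lo}^{(l)}\|_\infty\le(2\Lambda)^l$ for $l\ge2$.

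(b) $\phi_{\rm hi}$ is $C$-Lipschitz. Its Fourier transform vanishes on $[-\Lambda,\Lambda]$ and has $L^1$ norm at most $C$.

(c) $|\phi_{\rm hi}(u)|\le\Lambda^{-1}J(\Lambda u)$, for a fixed bounded integrable $J\ge0$ whose Fourier transform is supported in $[-2,2]$.

### 5.2 Proof Sketch for Theorem 1

Matching $t$ moments leaves the law of a preactivation free at scales below $t^{-1/2}$. Lemma 3 uses this freedom at the kink of the ReLU. A tilt of amplitude $\eta\le1$ moves the neuron's mean by about $\eta/t$, at a $\chi^2$ cost of $\eta^2/\sqrt t$.

Lemma 4 realizes all these tilts in one shift with exactly the right moments, provided that $M\eta^2/\sqrt t\lesssim p\log t$. Aligning the tilts with the signs of $\theta_j$ moves the output by about $\eta/t$. For the largest admissible $\eta$, the square of this displacement has order $\Gamma_t$. If the shift is independent of $x$, then $x$ smooths the kink at scale $1/\rho$, which gives the exponential factor.

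### 5.3 Proof Sketch for Theorem 2

We split the activation at frequency $\Lambda\asymp\sqrt t$. The low-frequency network is nearly a polynomial, so the matched moments determine its loss. Pairwise anti-concentration bounds the high-frequency contribution by $1/M+t^{-2}$. For wider networks we instead use cancellation between neurons. Each has variance $O(t^{-3/2})$, and the relevant metric entropy is $O(p\log t)$.

## 6 Conclusion

For large shifts, independence and a covariance bound do not guarantee the benefit of width seen under Gaussian noise. Order $\min\{\sqrt M,(p\log p)^{2/3}\}$ matched moments are necessary and sufficient. For shifts comparable to the input, independence reduces this number to order $\log p$.

Our results assume Gaussian inputs and an isotropic reference shift, and the upper bound requires $t\ge C_0\log p$. We do not know whether the worst shifts can be sampled efficiently.

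## Appendix A. Details on Corollaries 3 and 4

The standard facts (F1)–(F5) used in the appendices are stated in Appendix E.

### A.1 Details on Corollary 3

We have $M\Gamma_t=O(1)$ if and only if $t\gtrsim t_*$. Also $t_*\ge\sqrt p\gg\log p$. The first claim now follows from the two theorems, since $e^{-Ct/\rho^2}\ge e^{-C}$ when $t\le t_*\le\rho^2$.

For the second claim, $t\ge C\rho^2\log p$ gives $e^{-ct/\rho^2}\le1/M$. If $t\le c_\varepsilon\rho^2\log p$ with $c_\varepsilon$ small, then
$$e^{-Ct/\rho^2}M\Gamma_t\gtrsim p^{-Cc_\varepsilon}\frac{(t_*/t)^{3/2}}{\log p}\gtrsim\frac{p^{3\varepsilon/4-Cc_\varepsilon}}{(\log p)^{5/2}}\to\infty.\qquad\square$$

### A.2 Details on Corollary 4

By Lemma 1, $B^2\le8\|y\|^2\lesssim_pn$. Since $\operatorname{tr}H\le n$, at least $n/2$ eigenvalues of $H$ are at most $2$. Given $X$, the squared norm of the projection of $y$ on their eigenspace stochastically dominates $\sigma^2\chi^2_{\lceil n/2\rceil}$. Hence $B^2\asymp_pn$.

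If $t\le\rho^2$, the two theorems match for both classes. If $t>\rho^2\ge\tau p^{3/4}$, then $\Gamma_t\lesssim1/M$ and they match again. This gives the order of $\mathcal V_t^\bullet$, and also $\mathcal V_t^\bullet\lesssim_p\mathcal L_t^\bullet(f_{\rm ens},g)$. The additive formula follows from the triangle inequality for $\sqrt{\mathcal L_t^\bullet}$.

For the last claim it is enough to show $\mathcal L_t^\bullet(f_\infty,0)\lesssim_p\rho^2$, because $\rho^2\le\tau p/t^2$. In the original units $f_\infty(z)=B\,\mathbb E[a(w)\phi(w^\top z)]$. As $a(w)$ is independent of $Qw$,
$$|f_\infty(z)|\le B\|Pz\|+B|\mathbb Ea|\,\|Qz\|.$$
The first term contributes at most $B^2(1+\rho^2n/p)\lesssim_pn$.

For the second, put $U=n^{-1}\sum_i\phi(w^\top x_i)$, so that $\mathbb EU\ge c$. Write $\phi(u)=u/2+|u|/2$ and apply (F3) to the centered even part. This gives
$$\operatorname{Var}U\le Cn^{-2}\Big(\Big\|\sum_ix_i\Big\|^2+\sum_{i,k}(x_i^\top x_k)^2\Big)\lesssim_p1/n.$$
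Interpolation gives $B\,\mathbb E[aU]=n^{-1}\sum_iy_i$. Therefore
$$B|\mathbb Ea|\,\mathbb EU\le\Big|n^{-1}\sum_iy_i\Big|+B\sqrt{\operatorname{Var}U}\lesssim_p1,$$
and the second term contributes $\lesssim_p\rho^2$. $\square$

## Appendix B. Proof for Theorem 1

Write $\mathcal L$ for the normalized loss in either class. Lemma 2(b) gives $\mathcal L\gtrsim_p1/M$. We may assume $t\le c_1p/2$, since otherwise $\Gamma_t\lesssim1/M$. We may also assume $h\in L^2(\gamma)$, since otherwise $\mathcal L=\infty$. Put $T=4t$.

### B.1 Reduction to a sphere

Decompose the Gaussian shift as $\delta/\rho=\delta_0+sv$. Here $\delta_0$ is its projection on a subspace $V_\omega$, $s\ge0$, and $v$ is a unit vector in $V_\omega^\perp$. We treat the two classes together, with the following choices.

| Class | Conditioning variable $\omega$ | $V_\omega$ | $z_0$ | $\varsigma$ |
|---|---|---|---|---|
| independent | $(\delta_0,s)$ | $V$ | $\delta_0$ | $1/\rho$ |
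| dependent | $(x,\delta_0,s)$ | $V+\mathbb Rx$ | $x/\rho+\delta_0$ | $0$ |

In both cases $z=z_0+sv+\varsigma x$ and $z_0\in V_\omega$. Given $\omega$, the vector $v$ has the uniform law $\nu$ on the unit sphere of $V_\omega^\perp$, a space of dimension $d\ge p-n-1$. Replacing $\nu$ by any measurable family $\nu_\omega$ with the same moments up to degree $t$ yields a shift in the required class.

Call $\omega$ *typical* if $\|z_0\|\le2$ and $1/2\le s\le2$. This has probability $1-o(1)$. Fix a typical $\omega$, and let $P_\omega$ project onto $V_\omega$. Let $\mathcal F_\omega$ be generated by the vectors $P_\omega w_j$. Then $\theta$ and $b_j:=w_j^\top z_0/s$ are $\mathcal F_\omega$-measurable. The vectors $(I-P_\omega)w_j$ are independent standard Gaussians in $V_\omega^\perp$, independent of $\mathcal F_\omega$.

Let $F(v)$ and $\bar h(v)$ be the averages of $f_{\rm ens}(z)$ and $h(z)$ over the remaining noise $\varsigma x$. With $G_j=w_j^\top v$,
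$$F(v)=\sum_j\theta_jU_j,\qquad U_j=\phi_{\varsigma\|\Sigma^{1/2}w_j\|}\big(s(b_j+G_j)\big).$$
By Jensen's inequality, every admissible family satisfies
$$\mathcal L\ge\mathbb E_\omega\int(F-\bar h)^2\,d\nu_\omega.\tag{2}$$

### B.2 Construction of the shift

Let
$$\mathcal J=\{j:|b_j|\le b_0,\ \|\Sigma^{1/2}P_\omega w_j\|\le b_0\}.$$
Markov's inequality gives $\mathbb P(j\notin\mathcal J)\le17/b_0^2$. Lemma 1 and Hölder's inequality give $\mathbb E|a|\ge(\mathbb Ea^4)^{-1/2}\ge c$. By Cauchy–Schwarz, a large constant $b_0$ therefore ensures $\mathbb E|a_j|1_{\{j\in\mathcal J\}}\ge c$. Chebyshev's inequality and Lemma 2(a) now give
$$\sum_{j\in\mathcal J}|\theta_j|\ge c\tag{3}$$
with probability $1-o(1)$, uniformly in typical $\omega$.

Let $\epsilon(v)\in\{\pm1\}$ be the sign of $\mathbb E[F(v)\mid\mathcal F_\omega]-\bar h(v)$. Define
$$\eta^2=\min\Big\{1,\frac{d\sqrt T\log T}{8M}\Big\},\qquad \chi_{j,v}=\eta\,\epsilon(v)\operatorname{sgn}(\theta_j)\,1_{\{j\in\mathcal J\}}\,\psi_{b_j}.$$
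Given $\mathcal F_\omega$, these functions are deterministic. By Lemma 3 they satisfy the hypotheses of Lemma 4, with $Z(v)=\prod_j(1+\chi_{j,v}(G_j))$.

Call a typical $\omega$ *good* if (3) and the event of Lemma 4 both hold. Take $\nu_\omega=\nu_*$ for good $\omega$, and $\nu_\omega=\nu$ otherwise. The explicit formula (10) shows that this family is measurable and absolutely continuous with respect to $\nu$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ over the weights, the good $\omega$ have measure at least $1/2$.

### B.3 The displacement of the output

Fix a typical $\omega$ and a vector $v$, and condition on $\mathcal F_\omega$. Let $\mathbb E_v$ denote expectation over the weights after tilting by $Z(v)$. The neurons remain independent under this law, and each has density at most $2$ relative to its original law. Since $U_j$ is $3$-Lipschitz in $(I-P_\omega)w_j$, (F2) gives
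$$\mathbb E_v\big(F(v)-\mathbb E_vF(v)\big)^2\le C\|\theta\|_2^2.\tag{4}$$
The mean changes by $\mathbb E_vF(v)-\mathbb EF(v)=\sum_j\theta_j\mathbb E[\chi_{j,v}(G_j)U_j]$.

Put $w_j^0=w_j-G_jv$, which is independent of $G_j$. Define $U_j^0$ like $U_j$, with $w_j^0$ in the smoothing parameter. Then $|U_j-U_j^0|\le\varsigma|G_j|\,\|\Sigma^{1/2}v\|$. By Cauchy–Schwarz, replacing every $U_j$ by $U_j^0$ changes the sum above by at most
$$\mathcal E_0(v)=\varsigma\|\theta\|_2\sqrt{d\log T}\,\|\Sigma^{1/2}v\|.$$
For $j\in\mathcal J$ we have $\mathbb E\|\Sigma^{1/2}w_j^0\|^2\le b_0^2+1$. Lemma 3, the identity $\phi_\kappa(su)=s\phi_{\kappa/s}(u)$, and Jensen's inequality give
$$\mathbb E[\psi_{b_j}(G_j)U_j^0]\ge\frac cT\,\mathbb E\exp\big(-32T\varsigma^2\|\Sigma^{1/2}w_j^0\|^2\big)\ge\frac cTe^{-CT\varsigma^2}.$$
Put $D_*=c\eta T^{-1}e^{-CT\varsigma^2}$. On the event (3), the choice of $\epsilon(v)$ implies $|\mathbb E_vF(v)-\bar h(v)|\ge D_*-\mathcal E_0(v)$. Hence
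$$D_*\le|F(v)-\bar h(v)|+\mathcal E(v),\qquad \mathcal E(v):=|F(v)-\mathbb E_vF(v)|+\mathcal E_0(v).$$
For good $\omega$, square this inequality and integrate against $Z\nu$:
$$D_*^2\le8\int(F-\bar h)^2d\nu_\omega+4\int\mathcal E^2Z\,d\nu.\tag{5}$$
By (4) and $\int\|\Sigma^{1/2}v\|^2d\nu\le1/d$, every typical $\omega$ satisfies
$$\mathbb E\Big[\|\theta\|_2^{-2}\int\mathcal E^2Z\,d\nu\ \Big|\ \mathcal F_\omega\Big]\le C(1+\varsigma^2\log T).$$
Integrate (5) over good $\omega$. Using (2), Fubini's theorem, Markov's inequality and Lemma 2(a), we get
$$D_*^2\lesssim_p\mathcal L+\frac{1+\varsigma^2\log T}M\lesssim_pe^{T\varsigma^2}\mathcal L,$$
where the last step uses $1/M\lesssim_p\mathcal L$. Since $\eta^2/T^2\asymp\Gamma_t$, this proves $\mathcal L\gtrsim_pe^{-Ct\varsigma^2}\Gamma_t$. $\square$

## Appendix C. Proof for Theorem 2

The losses are nonincreasing in $t$, and $\Gamma_p\lesssim1/M$. We may therefore assume that $t$ is even and $t\le p$. Set $\Lambda^2=e^{-5}t/64$, and choose $C_0$ so that $e^{-\Lambda^2/8}\le1/M$.

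For every admissible shift, the law $\mu$ of $z$ agrees with $\gamma$ up to degree $t$. All bounds below hold simultaneously over such $\mu$, including $\mu=\gamma$.

By (F1) and a union bound, the following hold with probability $1-o(1)$:

- Every $w_j$ satisfies $\|w_j\|\le2\sqrt p$ and belongs to $\mathcal W=\{w:w^\top Sw\le4\}$.
- For all $j\ne k$, the Gram matrices of $(w_j,w_k)$ with respect to $I/p$ and to $\Sigma$ are both at least $I/2$.

The same fact gives $\mathbb P(w\notin\mathcal W)\le2e^{-c\sqrt n}$.

Under $\gamma$, the polynomials $\|z\|^2$ and $\|Qz\|^2$ have means in $[1-n/p,2]$ and variances $O(1/n)$. Their centered moments of order $2\lceil A\rceil$ are the same under $\mu$. Thus (F1) and Markov's inequality give
$$\mu(\mathcal Z^c)\le C/M.\tag{6}$$

### C.1 Reduction to high frequencies

Split each activation as in Lemma 5, and write $f_{\rm ens}-f_\infty=D_{\rm lo}+R-R_\infty$, where
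$$R(z)=\sum_j\theta_j\phi_{\rm hi}(w_j^\top z),\qquad R_\infty(z)=\mathbb E_w[a(w)\phi_{\rm hi}(w^\top z)].$$
For $z\in\mathcal Z$, Fourier inversion and Lemma 5(b) give
$$\big|\mathbb E[\phi_{\rm hi}(w^\top z)\mid Pw]\big|\le Ce^{-\Lambda^2/8}\le C/M.\tag{7}$$
The function $a$ depends only on $Pw$, and $\phi_{\rm hi}$ is bounded. So (6) and (7) imply $\|R_\infty\|_\mu^2\le C/M$.

Put $l=t/2$. For $w\in\mathcal W$, replace $\phi_{\rm lo}$ by its Taylor polynomial of degree $l-1$ at zero. This changes $\phi_{\rm lo}(w^\top z)$ in $L^2(\mu)$ by at most
$$\frac{(2\Lambda)^l\,2^l\sqrt{(2l-1)!!}}{l!}\le\Big(\frac{32e\Lambda^2}l\Big)^{l/2}=e^{-t}.$$
Make this replacement in $D_{\rm lo}$, and discard the part of $\mathbb E_w$ over $\mathcal W^c$. The result is a polynomial $D_0$ of degree below $t/2$. Since $|\phi_{\rm lo}(u)|\le|u|+C$, the inequalities of Minkowski and Hölder give
$$\|D_{\rm lo}-D_0\|_\mu\le(\|\theta\|_1+1)e^{-t}+Ce^{-c\sqrt n}.$$
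Moment matching gives $\|D_0\|_\mu=\|D_0\|_\gamma$. Apply the triangle inequality under $\mu$ and under $\gamma$, and use Lemma 2(b). In either class,
$$\sup_\mu\|f_{\rm ens}-f_\infty\|_\mu^2\lesssim_p\frac1M+\sup_\mu\|R\|_\mu^2.\tag{8}$$

### C.2 Bounds from pairs of neurons

The diagonal terms of $\|R\|_\mu^2$ total at most $C\|\theta\|_2^2\lesssim_p1/M$.

Fix $j\ne k$. For $|\lambda|,|\lambda'|\le2\Lambda$, the variable $U=(\lambda w_j+\lambda'w_k)^\top z$ has variance at most $64\Lambda^2$. Taylor expansion gives
$$|\mathbb E_\mu e^{iU}-\mathbb E_\gamma e^{iU}|\le\frac{2\,\mathbb E_\gamma U^t}{t!}\le2(64e\Lambda^2/t)^{t/2}\le2e^{-t}.$$
Under $\gamma$, the pair $(w_j^\top z,w_k^\top z)$ has density at most $C$. Fourier inversion of $J$ therefore yields
$$\mathbb E_\mu J(\Lambda w_j^\top z)J(\Lambda w_k^\top z)\le C\Lambda^{-2}+Ce^{-t}.$$
By Lemma 5(c) and $\|\theta\|_1\lesssim_p1$,
$$\sup_\mu\|R\|_\mu^2\lesssim_p\frac1M+\frac1{t^2}.\tag{9}$$

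If $\delta$ is independent of $x$, we can instead average over $x$ first. For $|\lambda|,|\lambda'|\ge\Lambda$,
$$\big|\mathbb E_xe^{i(\lambda w_j+\lambda'w_k)^\top z}\big|\le e^{-\Lambda^2/(2\rho^2)}.$$
Lemma 5(b) then gives $\sup_\mu\|R\|_\mu^2\lesssim_p1/M+e^{-ct/\rho^2}$ over the independent class.

### C.3 Cancellation in wide networks

Put $L=p\log\Lambda$, and let $C_1$ be a large constant. If $M<C_1L\Lambda$, then $t^{-2}\lesssim\Gamma_t$ and (9) is enough. Assume now that $M\ge C_1L\Lambda$.

Condition on $\mathcal F=\sigma(Pw_1,\dots,Pw_M)$, and put
$$Y_j(z)=\phi_{\rm hi}(w_j^\top z)-\mathbb E[\phi_{\rm hi}(w_j^\top z)\mid\mathcal F],\qquad Y=\sum_j\theta_jY_j.$$
For fixed $z\in\mathcal Z$, the $Y_j(z)$ are independent and centered. The conditional density of $w_j^\top z$ is bounded, so Lemma 5(c) gives
$$|Y_j(z)|\le C/\Lambda,\qquad \operatorname{Var}Y_j(z)\le C\Lambda^{-3}.$$

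**One point.** Let $s=\sqrt{LM\Lambda^3}$. A centered variable $U$ bounded by $b$ satisfies $\log\mathbb Ee^U\le e^b\operatorname{Var}U$. Hence
$$\log\mathbb E\Big[\exp\Big(\pm\frac sM\sum_ja_jY_j(z)\Big)\Bigm|\mathcal F\Big]\le\frac{CL}M\sum_ja_j^2\,e^{C|a_j|\sqrt{L\Lambda/M}}\lesssim_pL.$$
The last step holds for large $C_1$, because $a$ is subexponential by Lemma 1. For the remaining part of the readout, Hoeffding's lemma and Lemma 2(a) give
$$\log\mathbb E\Big[\exp\Big(\pm\frac sM\sum_ja_j'Y_j(z)\Big)\Bigm|\mathcal F\Big]\le\frac{CL\Lambda}M\sum_j(a_j')^2\lesssim_p\frac{L\Lambda}{\sqrt p}\le L.$$
Neither bound depends on $z$. By Chernoff's inequality and a union bound, any fixed set $\mathcal N\subset\mathcal Z$ of at most $e^{CL}$ points satisfies
$$\max_{\mathcal N}|Y|\lesssim_pL/s=\sqrt{L/(M\Lambda^3)}.$$

**All points.** On the event $\max_j\|Pw_j\|\le2\sqrt p$, Lemma 5(b) shows that $Y$ has conditionally subgaussian increments for the metric $C\|\theta\|_2\,\mathsf d$, where
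$$\mathsf d(z,z')=\sqrt p\,\|P(z-z')\|+\|Q(z-z')\|.$$
For $u\le1/2$, the logarithm of the $\mathsf d$-covering number of $\mathcal Z$ at scale $u$ is at most
$$n\log(C\sqrt p/u)+p\log(C/u)\le Cp\log(1/u).$$
Take $\mathcal N$ to be a net at scale $\Lambda^{-3/2}$. By (F4), the oscillation of $Y$ at this scale has conditional expectation at most $C\|\theta\|_2\Lambda^{-3/2}\sqrt L$. Therefore
$$\sup_{\mathcal Z}|Y|^2\lesssim_p\frac L{M\Lambda^3}\asymp\frac{p\log t}{M\,t^{3/2}}.$$
On $\mathcal Z$, (7) gives $|R-Y|\le C\|\theta\|_1/M$. Outside $\mathcal Z$, use $|R|\le C\|\theta\|_1$ and (6). Together with (9), this gives $\sup_\mu\|R\|_\mu^2\lesssim_p1/M+\Gamma_t$. Both claims follow from (8). $\square$

## Appendix D. Auxiliary Lemmas

### D.1 Proof of Lemma 1

By (F1), with probability $1-o(1)$ every entry of $XX^\top-I$ is $O(\sqrt{\operatorname{tr}\Sigma^2}\log n)=o(n^{-1/2})$. This proves the first two claims.

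Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Then
$$n\lambda_{n+1}\le\sum_{l\le n}\lambda_l\le\sqrt{n\operatorname{tr}\Sigma^2}\to0.$$
Let $X_{>n}$ retain the eigendirections of index above $n$. For a fixed unit vector $\beta$, the variable $\|X_{>n}^\top\beta\|^2$ has the law of $\sum_{l>n}\lambda_lG_l^2$. By (F1), it differs from its mean $1-o(1)$ by more than $1/8$ with probability at most $2e^{-c/\lambda_{n+1}}$. A $1/4$-net of size $9^n$ then gives $XX^\top\succeq X_{>n}X_{>n}^\top\succeq I/2$. The odd and even parts of $\phi$ are orthogonal, so $H\succeq XX^\top/4\succeq I/8$.

For a unit vector $\beta$, put $b=H^{-1/2}\beta$ and $F=b^\top\phi(Xw)$. Then $\|b\|^2\le8$ and $\mathbb EF^2=1$. In law, $Xw=Ng+g'/\sqrt2$, where $NN^\top=XX^\top-I/2$ and $g,g'$ are independent standard Gaussian vectors. Put
$$F_1(g)=\mathbb E[F\mid g]=\sum_ib_i\phi_{1/\sqrt2}((Ng)_i).$$
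Since $F$ is $2$-Lipschitz in $g'$, (F2) gives $\|F-F_1\|_{L^q}\le C\sqrt q$. Also $0\le\phi_{1/\sqrt2}''\le1$, so
$$\|\nabla^2F_1\|_F^2\le\sum_{i,k}|b_ib_k|(NN^\top)_{ik}^2\le16,\qquad \|\mathbb E\nabla F_1\|=\|\mathbb E[gF_1]\|\le1.$$
Applying (F2) to $\nabla F_1$ and then to $F_1$ gives $\|F_1\|_{L^q}\le Cq$. $\square$

### D.2 Proof of Lemma 2

Write $\zeta_j=\zeta(w_j)$. For block $r$, let $\Omega_r=m^{-1}\sum_{j\in r}\zeta_j\zeta_j^\top$. Lemma 1 gives $\mathbb E\|\Omega_r-I\|_F^2\le Cn^2/m$. Since $Kn^2/m\to0$, all the $\Omega_r$ are at least $I/2$ with probability $1-o(1)$. On this event $\theta_j=\zeta_j^\top\Omega_r^{-1}\alpha/M$ for $j\in r$, and
$$\frac1M\sum_j(a_j')^2\le\frac2K\sum_r\|\Omega_r-I\|^2\lesssim_p\frac{n^2}m\le p^{-1/2}.$$
This proves (a).

For (b), put $k(z)=\mathbb E[\zeta(w)\phi(w^\top z)]$, so that $\|k(z)\|\le\|z\|$. Define
$$e_r(z)=\frac1m\sum_{j\in r}\zeta_j\big(\phi(w_j^\top z)-\zeta_j^\top k(z)\big).$$
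The summands are independent and centered, and $f_{\rm ens}-f_\infty=K^{-1}\sum_r\alpha^\top\Omega_r^{-1}e_r$. Let $\bar D=K^{-1}\sum_r\alpha^\top e_r$. The fourth-moment bound in Lemma 1 gives $\mathbb E\|\bar D\|_\gamma^2\le C/M$ and $\mathbb E\|e_r\|_\gamma^2\le Cn/m$. By Cauchy–Schwarz,
$$\|f_{\rm ens}-f_\infty-\bar D\|_\gamma\lesssim_pn^{3/2}/m=o(M^{-1/2}).$$
This proves the upper bound.

For $z\in\mathcal Z$, the variable $\bar D(z)$ is the average of $M$ independent copies of $a(w)(\phi(w^\top z)-\zeta(w)^\top k(z))$. Each has third absolute moment at most $C$. Conditioning on $Pw$ shows that its variance is at least
$$c(b)\,\mathbb E\big[a(w)^2\,1_{\{|w^\top Pz|\le b\}}\big]\ge c$$
for a sufficiently large constant $b$. Thus (F5) gives
$$\mathbb P\big(|\bar D(z)+f_\infty(z)-h(z)|\le\varepsilon/\sqrt M\big)\le C\varepsilon+C/\sqrt M.$$
By Fubini's theorem and Markov's inequality, $\|\bar D+f_\infty-h\|_\gamma\ge\varepsilon/(2\sqrt M)$ with probability at least $1-C\varepsilon-o(1)$. This proves the lower bound. $\square$

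### D.3 Proof of Lemma 3

Let $\varphi$ be the standard normal density and $\mathrm h_k$ the orthonormal Hermite polynomials. Define
$$F=-\sum_{k=T}^{2T}\mathrm h_{2k}(0)\,\mathrm h_{2k}\sqrt\varphi.$$
Since $\mathrm h_{2k}(0)^2=\binom{2k}k4^{-k}\asymp k^{-1/2}$, we have $\|F\|_{L^2(\mathbb R)}^2\asymp\sqrt T$. The function $\mathrm h_k\sqrt\varphi$ is an eigenfunction of $-\partial_u^2+u^2/4$ with eigenvalue $k+1/2$. Therefore
$$\|F'\|_2^2\le5T\|F\|_2^2,\qquad \|F\|_\infty^2\le\|F\|_2\|F'\|_2\le CT.$$
Set
$$\psi_b(u)=c_2T^{-1/2}\,\frac{(F\sqrt\varphi)(2u+2b)}{\varphi(u)}.$$
Orthogonality follows from an affine change of variables. Since $\sqrt{\varphi(2u+2b)}/\varphi(u)\le Ce^{b^2}$, a small constant $c_2=c_2(b_0)$ gives both $|\psi_b|\le1$ and $\mathbb E\psi_b(G)^2\le T^{-1/2}$.

For $k\ge1$, Gaussian integration by parts shows that $\sqrt{(2k)!}\,\mathbb E[\mathrm h_{2k}(G)\phi_\kappa(G)]$ is the $(2k-2)$-th derivative at zero of the $N(0,1+\kappa^2)$ density. Evaluating this derivative gives
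$$-\mathrm h_{2k}(0)\,\mathbb E[\mathrm h_{2k}(G)\phi_\kappa(G)]=\varphi(0)\frac{\mathrm h_{2k}(0)^2}{2k-1}(1+\kappa^2)^{1/2-k}.$$
Using $\phi_\kappa(u/2)=\phi_{2\kappa}(u)/2$, we conclude that
$$\mathbb E[\psi_b(G)\phi_\kappa(b+G)]=\frac{c_2\varphi(0)}{4\sqrt T}\sum_{k=T}^{2T}\frac{\mathrm h_{2k}(0)^2}{2k-1}(1+4\kappa^2)^{1/2-k}\ge\frac cTe^{-8T\kappa^2}.\qquad\square$$

### D.4 Proof of Lemma 4

Put $\beta=\frac18d\log T$ and $q=v^\top v'$. We have $\mathbb EZ(v)=1$. Independence, (F3) and Cauchy–Schwarz give
$$\big|\mathbb E(Z(v)-1)(Z(v')-1)\big|\le e^{\beta q^{2T}}-1\le\beta q^{2T}(1-q^2)^{-d/8}.$$
The second inequality uses $e^u-1\le ue^u$ and
$$-\log(1-q^2)\ge\sum_{k\le T}\frac{q^{2k}}k\ge q^{2T}\log T.$$
Under $\nu\otimes\nu$, the density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. For $d\ge12$, the average of the covariance bound is therefore at most
$$\beta\sqrt d\int_{\mathbb R}q^{2T}e^{-dq^2/4}\,dq\le4\beta(2T/d)^T.$$

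Let $\Pi$ be the projection in $L^2(\nu)$ onto polynomials of degree at most $t$. This space has dimension $N\le\binom{d+t}t\le(6d/t)^t$. By rotation invariance, its reproducing kernel equals $N$ on the diagonal. The kernel is thus bounded by $N$ in absolute value, and $\|\Pi f\|_\infty^2\le N\|\Pi f\|_\nu^2$. It follows that
$$\mathbb E\|\Pi(Z-1)\|_\infty^2\le4\beta N^2(8t/d)^{4t}\le4\beta(384t/d)^{2t}\le C/d.$$
For the last step, $(384t/d)^{2t}$ is decreasing on $2\le t\le c_1d$, and $\beta\le d\log d$.

So $\|\Pi(Z-1)\|_\infty\le1/2$ with probability at least $1-C/d$. On this event $\int Z\,d\nu=1+\int\Pi(Z-1)\,d\nu\ge1/2$. Define
$$\frac{d\nu_*}{d\nu}=1+\frac12(I-\Pi)(Z-1).\tag{10}$$
This density is at least $Z/2\ge0$. Its difference from $1$ is orthogonal to every polynomial of degree at most $t$, including the constants. $\square$

### D.5 Proof of Lemma 5

Choose an even Schwartz function $\Psi$ whose Fourier transform $\widehat\Psi(\lambda)=\int\Psi(u)e^{-i\lambda u}du$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Then
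$$r(u):=\phi(u)-(\phi*\Psi)(u)=-\int_{|u|}^\infty(v-|u|)\Psi(v)\,dv$$
is Lipschitz and rapidly decreasing. Its Fourier transform is $-(1-\widehat\Psi(\lambda))/\lambda^2$.

Taking $\phi_{\rm hi}(u)=r(\Lambda u)/\Lambda$ gives (b). We then have $\phi_{\rm lo}''(u)=\Lambda\Psi(\Lambda u)$, and Fourier inversion gives (a). For (c), let $J$ be a large multiple of the convolution of $(\sin u/u)^2$ with $(1+u^2)^{-1}$. This convolution is at least $c/(1+u^2)$ and has the required spectrum. $\square$

## Appendix E. Technical Lemmas from Prior Works

**(F1) Gaussian quadratic forms** (Vershynin, 2018, Theorem 2.8.2). For independent standard normals $G_l$ and real numbers $\lambda_l$,
$$\mathbb P\Big(\Big|\sum_l\lambda_l(G_l^2-1)\Big|>u\Big)\le2\exp\Big(-c\min\Big\{\frac{u^2}{\sum_l\lambda_l^2},\frac u{\max_l|\lambda_l|}\Big\}\Big).$$
By diagonalization, a centered Gaussian quadratic form $U$ of variance $v$ satisfies $\mathbb P(|U|>u\sqrt v)\le2e^{-cu}$ and $\mathbb EU^{2l}\le C_lv^l$.

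**(F2) Gaussian Poincaré inequality in $L^q$** (Pisier, 1986). Let $g$ be a standard Gaussian vector and $U$ a Lipschitz map between Euclidean spaces. For $q\ge2$,
$$\big(\mathbb E\|U(g)-\mathbb EU(g)\|^q\big)^{1/q}\le C\sqrt q\,\big(\mathbb E\|\nabla U(g)\|_F^q\big)^{1/q}.$$

**(F3) Mehler's bound.** Let $G,G'$ be jointly standard normal with correlation $q$. If $f$ is orthogonal under $N(0,1)$ to all polynomials of degree below $k$, then
$$|\mathbb Ef(G)\tilde f(G')|\le|q|^k\,\|f(G)\|_{L^2}\|\tilde f(G')\|_{L^2}.$$

**(F4) Dudley's inequality** (van der Vaart and Wellner, 1996, Corollary 2.2.8). Let $Y$ be a separable process with subgaussian increments for a metric $\mathsf d$ with covering numbers $N(u)$. Then
$$\mathbb E\sup_{\mathsf d(z,z')\le\varepsilon}|Y(z)-Y(z')|\le C\int_0^\varepsilon\sqrt{\log N(u)}\,du.$$

**(F5) Consequence of the Berry–Esseen theorem.** Consider $M$ i.i.d. variables with variance at least $c$ and third absolute moment at most $C$. Their average lies in any given interval of length $\varepsilon/\sqrt M$ with probability at most $C'(\varepsilon+M^{-1/2})$.
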